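\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\len}{len}

\title{Finding the root in nearest neighbor trees with adversarial arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random nearest neighbor tree is grown by dropping uniform points in the $d$-dimensional torus and joining each one to the closest earlier point. Brandenberger, Marcussen, Mossel and Sudan showed that its root can be confined, with probability $1-\e$, to a set whose size does not depend on the number $n$ of vertices. We ask whether this remains true when each vertex after the first is, independently with probability $q$, positioned by an adversary who may do anything except create ties.

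When the embedded tree is observed, the answer is yes for every fixed $d$ and $q\in(0,1)$, and we determine the optimal size as $\e\to0$. It is $(2+o(1))\log(1/\e)/\log(1/q)$ for $d=1$, and $\Theta(\e^{-\log 4/\log(1/q)})$ for $d=2$. For every $d\ge2$ it is $\e^{-\log b_d/\log(1/q)+o(1)}$, where $b_d$ is a geometric constant within a factor of two of the strict kissing number of $\R^d$. When only the graph and its edge lengths are observed, the answer is no: for every $q\in(0,1)$ and every small enough constant $\e$, an adversary who knows $n$ can force $\Omega(n)$ candidates.
\end{abstract}

\maketitle

\section{Introduction}

Network archaeology seeks to recover the past of a growing network from one snapshot. Its basic problem is to find the first vertex. In the usual motivating examples, such as tracing a rumor or a computer virus, some participants would like the source to stay hidden, and they can choose where to join the network. A root finding guarantee that assumes every arrival follows the model says nothing about such participants.

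Geometric models give a reason to hope for more. If each vertex must link to the closest earlier vertex, then a bounded space has room for only a bounded number of long edges, wherever the vertices are placed. Some evidence of age therefore cannot be forged in large quantities. We show that this evidence suffices to find the root even if an adversary places $99\%$ of the vertices, and we determine how much larger the adversary can make the list of candidates.

\subsection*{Nearest neighbor model with corruption}
Fix $d\ge1$ and $q\in(0,1)$, and put $p=1-q$. Let $U_1,U_2,\dots$ be independent uniform points of the torus $\T^d=\R^d/\mathbf Z^d$, equipped with the Euclidean torus distance. Vertex $1$, the \emph{root}, is \emph{honest}. Each vertex $t\ge2$ is \emph{corrupt} with probability $q$ and honest otherwise, independently of the other vertices and of the points $U_s$.

An honest vertex $t$ has position $x_t=U_t$. The positions of the corrupt vertices are chosen by an adversary. The adversary may randomize, and it knows in advance the final size $n$, the set of corrupt vertices and all the $U_s$. Every vertex $t\ge2$ is joined to its nearest neighbor among $x_1,\dots,x_{t-1}$, which gives a tree $T_n$. The only restriction on the adversary is that there be \emph{no ties}: the positions are distinct, and exactly one shortest segment joins $x_t$ to $\{x_1,\dots,x_{t-1}\}$. Without corruption, this is the random nearest neighbor tree.

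\subsection*{Robust root finding}
Brandenberger, Marcussen, Mossel and Sudan \cite{BMMS} distinguish \emph{embedded} root finding, where the input is the unlabeled tree with its vertex positions, from \emph{metric} root finding, where it is the unlabeled tree with its edge lengths. Write $L=\log(1/\e)$. Without corruption, they show that $O(1/\e)$ candidates suffice in the metric problem. In the embedded problem they obtain the optimal order $L/\log L$ for $d=1$, and the upper bound $\exp(O(L/\log L))$ for $d\ge2$.

\begin{defn}
Let $K_d(\e,q)$ be the least $K$ for which some embedded algorithm always returns at most $K$ vertices, and returns the root with probability at least $1-\e$ for every $n$ and every adversary.
\end{defn}

On the circle, corruption costs a factor of order $\log L$, and we find the leading constant.

\begin{thm}\label{thm:circle}
For every fixed $q\in(0,1)$, as $\e\to0$,
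\[
K_1(\e,q)=(2+o(1))\,\frac{\log(1/\e)}{\log(1/q)}.
\]
The upper bound is attained by an $O(n^2)$-time algorithm.
\end{thm}

In higher dimensions the answer is a power of $1/\e$. The exponent is governed by the trees that could have been grown from any one of their vertices.

\begin{defn}\label{def:rev}
A finite tree with distinct vertices in $\R^d$ or $\T^d$ is \emph{reversible} if
\begin{equation}\label{eq:rev}
|u-w|>|u-v|\qquad\text{for every path }u,v,\dots,w\text{ with at least two edges.}
\end{equation}
Let $M_k$ be the largest number of vertices in a reversible tree in $\R^d$ whose vertices are all within graph distance $k$ of one vertex. Set $b_d=\lim_{k\to\infty}M_k^{1/k}$.
\end{defn}

The limit exists by Lemma~\ref{lem:growth}. Let $\kappa_d$ be the strict kissing number, that is, the largest number of vectors in $\R^d$ with pairwise angles greater than $60^\circ$. It is classical that $\kappa_2=5$, $\kappa_3=12$, and $\kappa_d$ grows exponentially in $d$.

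\begin{thm}\label{thm:higher}
For every fixed $d\ge2$ and $q\in(0,1)$, as $\e\to0$,
\[
K_d(\e,q)=(1/\e)^{\frac{\log b_d}{\log(1/q)}+o(1)}.
\]
We have $\kappa_d/2\le b_d\le\kappa_d-1$, as well as $b_2=4$ and $9\le b_3\le11$. In two dimensions,
\[
K_2(\e,q)=\Theta\Big((1/\e)^{\frac{\log 4}{\log(1/q)}}\Big).
\]
The upper bounds are attained by an $O(n^3)$-time algorithm.
\end{thm}

For example, in two dimensions the optimal size has order $\e^{-1/2}$, $\e^{-1}$ and $\e^{-2}$ when $q$ is $1/16$, $1/4$ and $1/2$ respectively. The algorithm ranks the vertices without using $q$ or $\e$, which only determine where the ranking is cut off.

These results depend on observing the embedding.

\begin{thm}\label{thm:metric}
For every $d\ge1$ and $q\in(0,1)$ there is $\e_0>0$ with the following property. For each sufficiently large $n$ there is an adversary, depending on $n$, against which every metric algorithm that returns at most $qn/4$ vertices misses the root with probability at least $\e_0$.
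\end{thm}

Thus any positive corruption rate separates the embedded and metric problems of \cite{BMMS}: one needs a bounded set and the other a linear one. It matters here that vertex $2$ can be corrupt. If vertices $1$ and $2$ are both honest, the metric algorithm of \cite{BMMS} works whatever happens afterwards.

Finally, we ask how much it helps in the embedded problem to know that the adversary came late. Let $K_d^{(m)}(\e,q)$ be the optimal size when vertices $1,\dots,m$ are honest and each later vertex is corrupt with probability $q$.

\begin{thm}\label{thm:start}
Fix $d\ge2$ and $q\in(0,1)$. There are $c,C>0$ such that for all sufficiently small $\e$ and all $1\le m\le e^{\sqrt L}$,
\[
c\,\big(L/m+\sqrt L\big)\le\log K_d^{(m)}(\e,q)\le C\,\big(L/m+\sqrt L\big).
\]
The upper bound holds for all $m$, including $m=\infty$.
\end{thm}

In particular, no honest start of fixed length restores a subpolynomial size. The case $m=\infty$ is the uncorrupted model, where the bound $\exp(O(\sqrt L))$ improves that of \cite{BMMS}.

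\subsection{Challenges and proof ideas}

For $d\ge2$ we follow the plan of \cite{BMMS}: prune the tree to a subtree of bounded degree that contains the root, then search near long edges. To reach the optimal exponent, both steps must be sharpened. We prune to exactly the vertices that could be the root, and show that they form a reversible tree. We then use edges of all lengths, searching one step less far each time $|e|^d$ halves. A search of depth $k$ returns $b_d^{k+o(k)}$ vertices and fails with probability $O(q^k)$, which is the order of the probability that the adversary gets the first $k$ moves.

For the lower bounds, the adversary builds a fixed reversible tree from a random starting vertex. The tree has exponentially many vertices, so honest vertices arrive long before it is finished, and their edges could reveal which part was built first. The adversary therefore spends its first $k+O(1)$ moves reaching the boundary of the tree's convex hull and surrounding the site with a cage. It then finishes the tree inside the cage. The main geometric step is Lemma~\ref{lem:expose}, which shows that requiring the center of a reversible tree to lie on this boundary does not reduce the growth rate.

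On the circle the pruned tree is a path, and searching near long edges would lose the constant. We use instead that a corrupt vertex is unlikely to extend this path ahead of the honest vertices while much of the circle is still empty. This assigns a cost to each candidate root, and two candidates that are far apart cannot both have small cost.

\subsection*{A note on the adversary}
The upper bounds hold against the all-knowing adversary described above. The lower bounds in Theorems~\ref{thm:circle}, \ref{thm:higher} and~\ref{thm:start} use adversaries that see only $x_1$ and their own arrival times as they occur. These adversaries do not know $n$, and the bounds hold in the limit $n\to\infty$. Those three theorems are therefore unchanged for any intermediate level of knowledge.

\subsection{Related work}

The nearest neighbor process goes back to Steele \cite{Ste}, and Lichev and Mitsche \cite{LM} study its combinatorial structure. The closest work to ours is \cite{BMMS}. From it we take the information models, the packing bound for long edges, the uncovered path on the circle, and the plan described above. \'Agoston et al.\ \cite{ADSSZ} consider choosing the arrival order of a given point set, with the different aim of maximizing the degree.

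Bubeck, Devroye and Lugosi \cite{BDL} introduced confidence sets for the root. Our lower bounds share with theirs, and with those of \cite{BMMS}, the idea of starting the process with a path. For uniform attachment the optimal size is $\exp(\Theta(\sqrt L))$ \cite{BDL,AFKLT}. Robustness has been studied for trees observed together with extra random edges \cite{CX,DLM}. In our setting the observation is exact and the growth itself is corrupted, in the spirit of Huber's contamination model \cite{Hub}. We are not aware of earlier work on root finding in geometric trees with adversarial arrivals.

Euclidean minimum spanning trees of generic point sets are reversible, and the link between their degrees and strict kissing numbers is known \cite{RS,MaS}. Monma and Suri \cite{MoS} realize every tree of maximum degree $5$ as a minimum spanning tree in the plane, and King \cite{Kin} does so for degree $10$ in $\R^3$. The values $4$ and $9$ in Theorem~\ref{thm:higher} come from these results. We include a short proof of the version we need.

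\subsection{Notation}

We write $|x-y|$ for distance in $\R^d$ or $\T^d$, $B(x,r)$ for a closed ball, $|e|$ for the length of an edge, and $|S|$ for the number of vertices of a tree $S$. Graph distance is denoted by $\dist$, and the graph distance to an edge is that to its nearer endpoint. Edges in the torus are always unique shortest segments. Constants may depend on $d$ and $q$. Running times count arithmetic operations.

An ordering of the vertices of a tree is \emph{connected} if every initial segment spans a subtree. By \eqref{eq:rev}, inserting the vertices of a reversible tree in any connected order reproduces that tree, without ties. Subtrees of reversible trees are reversible.

\subsection{Organization}

Section~\ref{sec:metric} constructs the cage and proves Theorem~\ref{thm:metric}. Sections~\ref{sec:circle}, \ref{sec:higher} and~\ref{sec:start} prove Theorems~\ref{thm:circle}, \ref{thm:higher} and~\ref{thm:start}. Section~\ref{sec:open} lists open questions.

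\section{Warm-up: Metric root finding breaks down}\label{sec:metric}

We first construct a fixed tree that keeps distant arrivals from attaching to anything near the origin. Fix a unit vector $a\in\R^d$.

\begin{lem}[The cage]\label{lem:cage}
For $d\ge2$ there is a reversible tree $G\subset B(0,17/8)\subset\R^d$, in which $0$ is a leaf with neighbor $a$ and every other vertex has norm greater than $1$, such that:
\begin{enumerate}
\item if $S$ is a reversible tree that has $0$ as a vertex and lies in $B(0,1/4)\cap\{x:\langle a,x\rangle\le0\}$, then $S\cup G$ is reversible;
\item every $x$ with $|x|\ge2$ is within distance $|x|-15/8$ of $G\setminus\{0\}$.
\end{enumerate}
\end{lem}

\begin{proof}
The union of the segment $[a,2a]$ and the sphere $\{|x|=2\}$ is connected. Choose a finite set $G'\ni a$ at Hausdorff distance less than $1/8$ from it, with distinct pairwise distances and with $|g|>1$ for $g\ne a$. Joining points of $G'$ at distance less than $1/4$ gives a connected graph, so the minimum spanning tree of $G'$ has all edges shorter than $1/4$. This tree is reversible, because two nonadjacent vertices are farther apart than the length of any edge on the path between them. Add the edge $\{0,a\}$ to obtain $G$.

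For (1), which includes the case $S=\{0\}$, it remains to check \eqref{eq:rev} for paths with one end in $S$ and the other in $G'$. The ends are at least $3/4$ apart, and every edge other than $\{0,a\}$ has length at most $1/2$. If the path begins with $\{0,a\}$, use that $|g|>1$ for $g\in G'\setminus\{a\}$ and $|a-v|>1$ for $v\in S\setminus\{0\}$. For (2), take a point of $G'$ within $1/8$ of $2x/|x|$.
\end{proof}

For $\rho\le1/10$, the ball $B(0,9\rho/4)$ embeds isometrically in $\T^d$, so we may place the scaled cage $\rho G$ there. Applying (2) to a shortest lift shows that every point of $\T^d$ outside $B(0,2\rho)$ is strictly closer to $\rho G\setminus\{0\}$ than to $B(0,\rho/4)$.

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
The adversary hides the root among the leaves of a tiny star. Let $N=\lceil qn/2\rceil$, $\rho=n^{-2}$ and $r_i=5^{-i}\rho$.

\textsc{The shield.} Define points $y_0=0,\ y_1=\rho a,\ y_2,\dots,y_J$ as follows. For $d\ge2$, list $\rho G$ in a connected order. For $d=1$, take $a=1$ and $y_j=1-(2/3)^{j-1}$ for $2\le j\le J$, where $J=O(\log n)$ is least with $(2/3)^{J-1}\le\rho$.

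\textsc{The strategy.} The adversary draws $I$ uniformly from $\{1,\dots,N\}$ and sets $z=x_1+r_Ia$. Then $z$ is uniform and independent of $I$. In coordinates with origin $z$, the root is at $-r_Ia$. The successive corrupt vertices are placed at $y_0,\dots,y_J$, and then at the points $r_ia$ with $i\ne I$, in increasing order of $i$. Call these vertices and the root \emph{planned}. Later corrupt vertices are placed uniformly at random.

Let $E$ be the event that the following hold.
\begin{enumerate}
\item All planned vertices arrive by time $n$, and no unplanned vertex lies in $B(0,2\rho)$.
\item If $d\ge2$, vertices $2,\dots,J+2$ are corrupt.
\item If $d=1$, vertices $2$ and $3$ are corrupt, and for $1\le j<J$ no honest vertex lands in the arc $(y_j,1)$ between the arrivals of $y_j$ and $y_{j+1}$.
\end{enumerate}
Condition (1) has probability $1-o(1)$. Condition (2) has probability $q^{|G|}$, and condition (3) has probability at least
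\[
q^2\prod_{j\ge1}\frac{q}{q+p(2/3)^{j-1}}\ge q^2e^{-3/q}.
\]
So $\P(E)$ is bounded away from zero for large $n$.

\textsc{The observed tree.} Assume $E$. Then $y_0$ attaches to the root and $y_1$ attaches to $y_0$. Each $r_ia$ also attaches to $y_0$, since the earlier points $r_ja$ are at distance at least $4r_i$ from it, and the root is on the opposite side of $y_0$. Thus $y_0$ is the center of a star with edge lengths $r_1,\dots,r_N$.

Apart from $y_1$, no other vertex attaches to this star. For $d\ge2$ this follows from Lemma~\ref{lem:cage}. For $d=1$, every unplanned vertex lands between $y_1$ and the latest $y_j$. The point $y_2$ is closer to $y_1$ than to the star. For $j\ge3$, the point $y_j$ is at distance $\frac12(2/3)^{j-1}$ from $y_{j-1}$, which is less than $(2/3)^{j-1}-r_I$ because $(2/3)^{j-1}>2\rho/3$.

Hence both $E$ and, on $E$, the unlabeled tree with its edge lengths are determined by random variables independent of $I$. The root is the leaf whose edge has length $r_I$. A set of at most $N/2$ vertices therefore misses it with probability at least $\P(E)/2$.
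\end{proof}

\section{Sharp asymptotics for the confidence set size in 1D}\label{sec:circle}

\subsection{Structure of the uncovered path}

For $t\ge2$, let the \emph{gap} $\Gamma_t$ be the complement in $\T^1$ of $x_1$ and the edges created before time $t$. It is an open arc, and we write $g_t$ for its length. If $x_t\notin\Gamma_t$, then $\Gamma_{t+1}=\Gamma_t$. If $x_t\in\Gamma_t$, then $x_t$ attaches along the gap to one of its ends, and becomes an end of $\Gamma_{t+1}$.

The root and the vertices that arrive in the gap thus form a path $P$, whose edges have disjoint interiors. This is the uncovered path of \cite{BMMS}. Its vertices are exactly those that lie in the interior of no edge, so $P$ can be read from the embedded tree. None of this uses randomness.

The next lemma limits how often $P$ can be extended while the gap is large.

\begin{lem}\label{lem:gap}
For $\delta,\theta\in(0,1)$ there is $C_0=C_0(q,\delta,\theta)$ such that, for every $n$ and every adversary,
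\[
Y=\sum_{t=2}^n g_t\,\mathbf 1\{x_t\in\Gamma_t,\ g_t\ge\delta\}
\qquad\text{satisfies}\qquad \E\, q^{-\theta Y}\le C_0 .
\]
\end{lem}

\begin{proof}
Since the adversary knows the future, we sum over all coarse descriptions of how the gap could shrink. Partition the circle into $J\ge4/(q\delta(1-\theta))$ equal half-open cells. A \emph{state} is a pair $I\subset O$ of unions of cells with $\vol(O)\ge\delta$ and $\vol(O\setminus I)\le2/J$. There are at most $3^J$ states. For each state and each $t\ge2$, define
\[
W_t(I,O)=\begin{cases}
q^{-\theta\vol(O)}&\text{if $t$ is corrupt},\\
1&\text{if $t$ is honest and }U_t\notin O,\\
1/q&\text{if $t$ is honest and }U_t\in O\setminus I,\\
0&\text{if $t$ is honest and }U_t\in I.
\end{cases}
\]
These variables do not involve the adversary, and they are independent for different $t$. Convexity gives $q\cdot q^{-s}\le q+sp$ for $s\in[0,1]$. Therefore
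\begin{equation}\label{eq:W}
\E W_t(I,O)\le1-(1-\theta)p\vol(O)+\frac{2p}{qJ}\le1-\alpha,\qquad\text{where }\alpha=\frac{(1-\theta)p\delta}{2}.
\end{equation}

Let $I_t$ be the union of the cells contained in $\Gamma_t$, and $O_t$ the union of the cells meeting $\Gamma_t$. While $g_t\ge\delta$, the pair $(I_t,O_t)$ is a state. Both sets decrease with $t$. So the times $2\le t\le n$ with $g_t\ge\delta$ form an initial interval, which splits into at most $2J+1$ runs of constant state.

The factor that time $t$ contributes to $q^{-\theta Y}$ is always at most $1/q$. If $t$ is not the last time of its run, then $x_t\notin I_t$, since otherwise $I_{t+1}\ne I_t$. In that case the factor is at most $W_t(I_t,O_t)$.

Now bound $q^{-\theta Y}$ by the sum of the resulting products over every possible number of runs and all possible states and lengths of those runs. By independence and \eqref{eq:W},
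\[
\E\, q^{-\theta Y}\le\sum_{r=0}^{2J+1}\Big(\frac{3^J}{q}\sum_{\ell\ge1}(1-\alpha)^{\ell-1}\Big)^r<\infty.\qedhere
\]
\end{proof}

\subsection{Algorithm and upper bound on the confidence set size}

For a vertex $v$ and an edge $e$ of $P$, let $\len(v,e)$ be the total length of the component of $P-e$ that contains $v$.

\begin{alg}
Given $\delta\in(0,1/2)$ and $s>0$, find $P$ and return the vertices $v\in P$ for which
\[
\cost(v):=\sum_{e\in E(P)}\max\{0,\,1-\len(v,e)-\delta\}\le s.
\]
\end{alg}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:circle}]
\textsc{Correctness.} Suppose the edge $e$ of $P$ is created at time $t$. All earlier edges of $P$ lie on the root's side of $e$, so $g_t\ge1-\len(1,e)$. Hence $\cost(1)\le Y$. By Lemma~\ref{lem:gap} and Markov's inequality, the root is missed with probability at most $C_0q^{\theta s}$. This equals $\e$ for $s=\log(C_0/\e)/(\theta\log(1/q))$.

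\textsc{Confidence set size.} If $e$ lies between $v$ and $w$ on $P$, then $\len(v,e)+\len(w,e)\le1$. Summing over these edges gives
\[
\cost(v)+\cost(w)\ge(1-2\delta)\dist(v,w).
\]
As $P$ is a path, at most $1+2s/(1-2\delta)$ vertices are returned. Let $\e\to0$, and then let $\delta\to0$ and $\theta\to1$.

\textsc{Runtime.} Testing each vertex against each edge finds $P$ in $O(n^2)$ time. Each cost is then computed in $O(n)$ time.
\end{proof}

\subsection{Lower bound on the confidence set size}

The following construction works in every dimension. Let $S$ be a reversible tree in $\T^d$ and let $Q$ be a subtree, called the \emph{core}. For $v\in S\setminus Q$, let $\ell_v$ be the length of the edge from $v$ towards $Q$. The \emph{danger set} consists of the points $x$ such that
\[
|x-v|\le\max\Big\{\ell_v,\ \min_{u\in Q}|x-u|\Big\}\qquad\text{for some }v\in S\setminus Q.
\]
Once the core is present, an arrival outside this set can be neither a child nor the parent of a vertex of $S\setminus Q$, provided $S$ is inserted in a connected order.

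\begin{lem}\label{lem:mask}
Suppose every vertex of $S$ is within graph distance $k$ of $Q$, and let $D$ contain the danger set. There is an adversary against which every embedded algorithm that returns at most $K\le|S|$ vertices satisfies
\[
\liminf_{n\to\infty}\P\{\text{the root is missed}\}\ge\Big(1-\frac K{|S|}\Big)\,q^{k+|Q|}\exp\Big(-\frac{|S|\vol(D)}q\Big).
\]
\end{lem}

\begin{proof}
The adversary draws a uniform vertex $w$ of $S$ and sets $z=x_1-w$, which is uniform and independent of $w$. Use coordinates with origin $z$. Let $h=\min\{k+|Q|,|S|\}$, and list $S$ in a connected order that starts at $w$ and contains $Q$ among its first $h$ entries. The successive corrupt vertices are placed at the entries after $w$. Once the list is exhausted, they are placed uniformly at random. Almost surely there are no ties.

Let $E$ be the event that vertices $2,\dots,h$ are corrupt, the list is exhausted by time $n$, and no honest vertex $t\ge2$ lands in $D$ before it is exhausted. Then
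\[
\lim_{n\to\infty}\P(E)=q^{h-1}\Big(\frac q{q+p\vol(D)}\Big)^{|S|-h}\ge q^{k+|Q|}e^{-|S|\vol(D)/q}.
\]

On $E$, the listed vertices form exactly the tree $S$. An honest vertex that arrives during the construction attaches to the core or to another such honest vertex, and its parent does not depend on $w$. After the construction, the set of points present does not depend on $w$ either. Thus both $E$ and, on $E$, the unlabeled embedded tree are determined by random variables independent of $w$. Given $E$ and the observation, the root is uniform on $S$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:circle}]
Let $j=\lceil\sqrt k\rceil$ and $\ell=1/(j+2)$. Let $Q$ be the path $0,\ell,\dots,j\ell$, which leaves an empty arc of length $2\ell$. Form $S$ by extending each end of $Q$ into that arc with $k$ edges of length $\ell/(4k)$. The arc that is still empty has length $3\ell/2$ and is longer than every edge, so $S$ is reversible.

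A shortest arc from a point of $(0,j\ell)$ to $S\setminus Q$ passes through an end of $Q$. We may therefore take $D=[j\ell,1]$. Since $|S|=2k+j+1$, Lemma~\ref{lem:mask} shows that any algorithm returning at most $2k$ vertices fails with probability at least $q^ke^{-O(\sqrt k)}$ for large $n$. This exceeds $\e$ for some $k=L/\log(1/q)-O(\sqrt L)$.
\end{proof}

\section{Robust root finding in higher dimensions}\label{sec:higher}

Throughout this section $d\ge2$.

\subsection{Structural information}

Call a vertex $w$ of $T_n$ a \emph{possible root} if some ordering of the positions that starts at $w$ produces the same embedded tree, without ties. Let $R$ be the set of possible roots. It always contains the true root.

\begin{lem}\label{lem:R}
The set $R$ spans a reversible subtree of $T_n$ and can be computed in $O(n^3)$ time. At most $M_j$ of its vertices lie within graph distance $j$ of any given vertex of $T_n$.
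\end{lem}

\begin{proof}
Let $w\ne w'$ be in $R$, with orderings $\sigma$ and $\sigma'$, and let $v$ be the neighbor of $w$ towards $w'$. To prove that $R$ is connected, it suffices to show $v\in R$. The initial segment of $\sigma'$ ending at $w$ spans a subtree $T'$ in which $w$ is a leaf attached to $v$. The restriction of $\sigma$ to $T'$ produces $T'$, because each vertex keeps its parent and only loses competitors. Its first two entries must be $w,v$. Exchange them, and append the remaining vertices in the order $\sigma'$. This ordering starts at $v$ and produces $T_n$.

If $u,v,\dots,w$ is a path in $R$ with at least two edges, then in an ordering that starts at $w$, the vertex $u$ strictly prefers $v$ to $w$. This is \eqref{eq:rev}.

Lifting $R$ to $\R^d$ along its edges preserves edge lengths and does not decrease other distances, so the lift is reversible. The vertices of $R$ within graph distance $j$ of a vertex $y$ are also within graph distance $j$ of the vertex of $R$ closest to $y$ in $T_n$. Hence there are at most $M_j$ of them.

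To test a vertex $w$, root the tree at $w$. An ordering works exactly when each $v\ne w$ comes after its parent $v'$, and before every $u\notin\{v,v'\}$ with $|u-v|\le|v'-v|$. So $w\in R$ exactly when these $O(n^2)$ precedence constraints are acyclic.
\end{proof}

A vertex $o$ of a tree $S\subset\R^d$ is \emph{exposed} if $S$ lies in a closed half-space with $o$ on its boundary. Let $N_k\le M_k$ be the largest size of a reversible tree whose vertices are all within graph distance $k$ of one exposed vertex. The construction in the next proof follows \cite{MoS,Kin}.

\begin{lem}\label{lem:growth}
The limit $b_d$ exists, and $\max\{4,\kappa_d/2\}\le b_d\le\kappa_d-1$. Also $b_3\ge9$. For $d=2$ and $k\ge1$ we have $4^{k-1}\le N_k\le M_k\le2\cdot4^k$.
\end{lem}

\begin{proof}
If $u,w$ are neighbors of $v$ in a reversible tree, then $uw$ is the strictly longest side of the triangle $uvw$. The angle at $v$ therefore exceeds $60^\circ$, so all degrees are at most $\kappa_d$. This gives the upper bounds. The limit exists because $M_{j+k}\le M_jM_k$.

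For the lower bounds, suppose that for every $\eta>0$ there are $\beta$ unit vectors with pairwise angles greater than $60^\circ$, all having inner product greater than $-\eta$ with one unit vector. We claim that $N_k\ge\beta^{k-1}$.

Let $w$ be a leaf of a reversible tree, with neighbor $v$ at distance $\ell$. Fix a small $r>0$. Choose such vectors $u_1,\dots,u_\beta$ for the direction $(w-v)/\ell$ and $\eta=r/(2\ell)$, and give $w$ the children $w+ru_i$. They are more than $r$ apart, and
\[
|w+ru_i-v|^2=\ell^2+r^2+2r\langle u_i,w-v\rangle>\ell^2.
\]
For small $r$, all other new instances of \eqref{eq:rev} follow from the strict inequalities already satisfied by $w$. Start from a unit edge $\{o,w\}$ and repeat this operation, one leaf at a time, down to depth $k$ from $o$. If all new vertices are kept in $B(w,1/2)$, then $o$ is exposed. This proves the claim.

We may take $\beta=\lceil\kappa_d/2\rceil$, since one of two opposite closed hemispheres contains half of any configuration. We may take $\beta=4$, using coplanar directions at angles $\pm\phi,\pm3\phi$ with $\phi$ slightly above $30^\circ$. For $d=3$, consider the cyclic shifts of $(0,\pm1,\pm s)$ with $s$ slightly above $1$. The cosines of their pairwise angles are at most $s/(1+s^2)<1/2$, and nine of these twelve vectors have coordinate sum at least $1-s$. This gives $\beta=9$.
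\end{proof}

Our upper bound will be in terms of $M_k$ and our lower bound in terms of $N_k$. The two have the same growth rate in every dimension.

\begin{lem}\label{lem:expose}
We have $\lim_{k\to\infty}N_k^{1/k}=b_d$.
\end{lem}

\begin{proof}
Take a reversible tree with $M_k$ vertices and height at most $k$, rooted at the origin. The \emph{branch} of a vertex consists of that vertex and its descendants. Let $r(v)$ be the largest norm of a vertex on the path from $0$ to $v$. We first show that $r(v)$ takes values at only polynomially many scales. At one of those scales we then find a large subtree with an exposed vertex. Put $A=5^d$ and $\Lambda=2^{(A+1)k+1}$.

\smallskip\noindent\textbf{Step 1: Few branches travel far.} We claim that for any $\sigma>0$, there are at most $A$ disjoint branches that hang from vertices in $B(0,\sigma)$ and contain a vertex of norm at least $\Lambda\sigma$.

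Suppose there are $A+1$, and in each choose a downward path to such a vertex. These paths have at most $(A+1)k$ vertices inside the branches. So for some $\tau=2^i\sigma$ with $0\le i\le(A+1)k$, none of these vertices lies in $\{\tau<|x|\le2\tau\}$. Each branch then contains a vertex of norm greater than $2\tau$ whose parent lies in $B(0,\tau)$.

Let $v,v'$ be two such vertices from different branches, with $|v|\le|v'|$ and with unit directions $\xi,\xi'$. The path from $v'$ to $v$ begins with the edge to the parent of $v'$. By \eqref{eq:rev},
\[
|v'|-\tau<|v-v'|\le|v|\,|\xi-\xi'|+|v'|-|v|.
\]
Hence $|\xi-\xi'|>1/2$. By comparing volumes, there are at most $5^d$ unit vectors with this separation, a contradiction.

\smallskip\noindent\textbf{Step 2: There are few scales.} We use a variant of the heavy path decomposition \cite{ST}. Among the children of each vertex, choose one whose branch reaches farthest from the origin and call it \emph{heavy}. Call the others \emph{light}.

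Fix $v\ne0$. Let $y$ be a vertex of norm $r(v)$ on the path from $0$ to $v$, and let $u$ be the first vertex on the path from $0$ to $y$ with $|u|>r(v)/\Lambda$. Each light vertex on the path from $0$ to $u$ has its parent in $B(0,r(v)/\Lambda)$. Its branch contains $y$, so the branch of its heavy sibling also reaches norm $r(v)$. These sibling branches are disjoint. By Step 1, the path from $0$ to $u$ has at most $A$ light vertices.

At most $(k+1)(\kappa_dk+1)^A$ vertices $u$ have this property, and $|u|\le r(v)<\Lambda|u|$. So the values $r(v)$ meet only $k^{O(1)}$ dyadic intervals. There is thus an $r>0$ for which
\[
V=\{v:r/2<r(v)\le r\}\qquad\text{satisfies}\qquad|V|\ge M_k/k^{O(1)}.
\]

\smallskip\noindent\textbf{Step 3: Finding an exposed vertex.} Fix $\lambda\in(0,1)$ and an integer $s\ge1$ with $\lambda^{s+1}/(1-\lambda)\le1/2$. For $v\in V$, let $0=v_0,\dots,v_j=v$ be its path, and put $\ell_i=|v_i-v_{i-1}|$. Choose $i$ to maximize $\ell_i\lambda^{-i}$. Some edge of the path has length at least $r/(2k)$, so
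\begin{equation}\label{eq:decay}
\ell_i\ge\frac{\lambda^kr}{2k}\qquad\text{and}\qquad\ell_{i+t}\le\lambda^t\ell_i\quad\text{for }0\le t\le j-i.
\end{equation}
Assign to $v$ the edge $e=\{v_{i-1},v_i\}$ and the vertex $u=v_{\min\{i+s,j\}}$.

The tree is produced by any connected order starting at $0$, so the lower endpoints of edges of length at least $\ell$ are at least $\ell$ apart. Since $v_i\in B(0,r)$, at most $(1+4k\lambda^{-k})^d$ edges $e$ are assigned. Given $e$, there are at most $(\kappa_d+1)^s$ choices of $u$. Thus one pair $(e,u)$ is assigned to a set $V'$ of at least $c_\lambda\lambda^{dk}M_k/k^{O(1)}$ vertices.

Let $S'$ be the subtree made of the path $\pi$ from the upper endpoint of $e$ to $u$, together with the paths from $u$ to $V'$. By \eqref{eq:decay}, the latter paths lie in $B(u,|e|/2)$. One endpoint of $e$ is at distance at least $|e|/2$ from $u$. Hence some vertex $o$ of $\pi$ is farthest from $u$ among all vertices of $S'$, and so it is exposed in $S'$. Every other vertex of $S'$ is an ancestor or a descendant of $o$, and is therefore within graph distance $k$ of it.

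It follows that $N_k\ge|V'|$, so $\liminf N_k^{1/k}\ge\lambda^db_d$. Let $\lambda\to1$.
\end{proof}

\subsection{Upper bound on the confidence set size}

Give each edge the weight $\omega(e)=\min\{1,|e|^d\}$.

\begin{alg}\label{alg:higher}
Let $k\ge1$ be an integer. If $n\le k+1$, return all vertices. Otherwise, compute $R$ and return the vertices $v\in R$ for which
\[
\score(v):=\max_{e\in E(T_n)}\omega(e)\,2^{-\dist(v,e)}\ge2^{-k}.
\]
\end{alg}

\begin{lem}\label{lem:alg}
Algorithm~\ref{alg:higher} runs in $O(n^3)$ time and returns at most $C\sum_{i=0}^k2^iM_{k-i}$ vertices. If it misses the root, then
\begin{equation}\label{eq:fail}
|U_t-U_1|\le C\,2^{(t-2-k)/d}\qquad\text{for every honest }t\in\{2,\dots,k+2\}.
\end{equation}
\end{lem}

\begin{proof}
The claims are clear for $n\le k+1$, so assume $n\ge k+2$.

\textsc{Correctness.} The edge $e_t$ created at time $t$ has $\dist(1,e_t)\le t-2$. If the root is missed, then $\score(1)<2^{-k}$. This forces $|e_t|^d<2^{t-2-k}$ for $2\le t\le k+2$. Since $|x_t-x_1|\le|e_2|+\dots+|e_t|$, summing a geometric series gives \eqref{eq:fail}.

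\textsc{Confidence set size.} The later endpoints of the edges of length at least $\ell$ are at least $\ell$ apart, whoever placed them. So for $i\ge0$, at most $C2^i$ edges have $2^{-i}\le\omega(e)<2^{1-i}$. Such an edge can cause $v$ to be returned only if $\dist(v,e)\le k-i$. By Lemma~\ref{lem:R}, it accounts for at most $2M_{k-i}$ vertices.

\textsc{Runtime.} Computing $R$ takes $O(n^3)$ time, and computing the scores takes $O(n^2)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:higher}]
The event \eqref{eq:fail} does not involve the adversary. Given $U_1$, its conditions for different $t$ are independent, so its probability is at most
\[
\prod_{j=0}^k(q+C2^{-j})\le q^{k+1}e^{2C/q}.
\]
This is at most $\e$ for some $k=L/\log(1/q)+O(1)$. Since $b_d>2$, the size bound of Lemma~\ref{lem:alg} is $b_d^{k+o(k)}$. For $d=2$ it is $O(4^k)$ by Lemma~\ref{lem:growth}.
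\end{proof}

\subsection{Lower bound on the confidence set size}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:higher}]
Take a tree $S_0$ attaining $N_k$. After a similarity, its exposed vertex is $0$ and it lies in $B(0,1/4)\cap\{x:\langle a,x\rangle\le0\}$. By Lemma~\ref{lem:cage}, $S=\rho(S_0\cup G)$ is a reversible tree in $\T^d$ for $\rho\le1/10$.

Use the core $Q=\rho G$. Vertices outside the core lie in $B(0,\rho/4)$ and have $\ell_v\le\rho/2$, so $D=B(0,2\rho)$ contains the danger set. Choose $\rho$ so small that $|S|\vol(D)\le1$. By Lemma~\ref{lem:mask}, an algorithm that returns at most $N_k/2$ vertices has limiting failure probability at least $\frac12q^{k+|G|}e^{-1/q}$.

This exceeds $\e$ for some $k=L/\log(1/q)-O(1)$, and then $K_d(\e,q)>N_k/2$. Lemmas~\ref{lem:growth} and~\ref{lem:expose} complete the proof.
\end{proof}

\section{Robust root finding after an honest start}\label{sec:start}

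We now prove Theorem~\ref{thm:start}.

\subsection{Upper bound on the confidence set size}

The case $m=1$ follows from Theorem~\ref{thm:higher}, so let $m\ge2$. Lemma~\ref{lem:alg} is deterministic and applies unchanged. For large $k$, each $t$ with $2\le t\le\min\{m,k/2\}$ is honest, and given $U_1$ it satisfies the condition in \eqref{eq:fail} with probability at most $2^{-k/4}$. So Algorithm~\ref{alg:higher} fails with probability at most $\exp(-ck\min\{m,k\})$. This is at most $\e$ for some $k=O(L/m+\sqrt L)$, and the algorithm returns $e^{O(k)}$ vertices.\qed

\subsection{Lower bound on the confidence set size}

The honest vertices must now begin the adversary's construction by chance. We therefore need a reversible tree that tolerates errors of size $e^{-O(k)}$.

\smallskip\noindent\textbf{The tree.} Work in a plane containing $a$. Start with the edge from $0$ to $-a/5$. Give each vertex at depth $1,\dots,k-1$ two children, whose edges are $100$ times shorter than the edge above that vertex and turn from it by $\pm45^\circ$. The resulting tree $S_0$ has $2^k$ vertices and lies in $B(0,1/4)$. Its nonzero vertices satisfy $\langle a,x\rangle\le-1/6$. The descendants of a vertex lie within $\ell/99$ of it, where $\ell$ is the length of the edge above it.

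Consider a path of $S_0$ with at least two edges, and let $\ell$ be the length of its longest edge. If one end is an ancestor of the other, projecting onto the top edge shows that the ends are at distance at least
\[
\ell+\frac{\ell}{100}\Big(\frac1{\sqrt2}-\frac1{99}\Big)\ge\ell+\frac\ell{200}.
\]
Otherwise the ends lie in the branches of two siblings, and their distance is at least $(\sqrt2-2/99)\ell$. The inequalities checked in Lemma~\ref{lem:cage} hold with a constant margin, since $|a-v|\ge7/6$ for $v\in S_0\setminus\{0\}$. So every instance of \eqref{eq:rev} in $S_0\cup G$ holds with margin at least $c\,100^{-k}$.

Let $S=\rho(S_0\cup G)$, with core $\rho G$. Here $\rho=c'(m+|S|)^{-1/d}$, and $c'$ is small enough that $\rho\le1/10$ and that $D=B(0,2\rho)$ has volume at most $1/(2(m+|S|))$. Around each vertex of $S$ put a \emph{target ball} of radius $c''\rho\,100^{-k}$. If $c''$ is small, then moving each vertex anywhere in its target ball leaves the tree reversible, and leaves its danger set inside $D$. Each target ball has volume $\beta\ge e^{-Ck}/m$.

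\smallskip\noindent\textbf{The strategy.} The adversary draws a uniform vertex $w$ of $S$ and a uniform point $y$ of its target ball. It takes $z=x_1-y$ as the origin, which is independent of $(w,y)$. It lists $S$ as in Lemma~\ref{lem:mask}, with $h=k+|G|$. A corrupt vertex $t\le h$ is placed uniformly in the $t$th target ball. Corrupt vertices after time $h$ are placed uniformly in the remaining target balls, in order, and after that uniformly in the torus. Almost surely there are no ties.

Let $E$ be the event that:
\begin{enumerate}
\item each $t$ with $2\le t\le\min\{m,h\}$ lands in the $t$th target ball;
\item each $t$ with $m<t\le h$ is corrupt;
\item the list is exhausted by time $n$, and until then no honest vertex $t>h$ lands in $D$.
\end{enumerate}
The probability of $E$ given $(w,y,z)$ is constant. As $n\to\infty$, it tends to a limit that is at least
\begin{equation}\label{eq:start}
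\beta^{\min\{m,h\}}\,q^h\,(1-\vol(D))^m\,e^{-|S|\vol(D)/q}\ge\exp\big(-C(k+\log m)\min\{m,k\}\big).
\end{equation}

Given $w$, $z$ and $E$, the listed vertices are independent and uniform in their target balls. They are also independent of the arrival times and positions of the other vertices, whose law does not depend on $w$. As in Lemma~\ref{lem:mask}, these data determine the embedded tree without reference to $w$. So given $E$ and the observation, the root is uniform among the $|S|\ge2^k$ listed vertices, even if their set is revealed. Any algorithm that returns at most $2^{k-1}$ vertices thus fails with probability at least $\P(E)/2$.

\smallskip\noindent\textbf{The choice of $k$.} Take $k=\lfloor c_1\max\{L/m,\sqrt L\}\rfloor$. Then
\[
(k+\log m)\min\{m,k\}\le\begin{cases}c_1L+\sqrt L\log L&\text{if }m\le\sqrt L,\\ c_1(1+c_1)L&\text{if }\sqrt L<m\le e^{\sqrt L}.\end{cases}
\]
For small $c_1$ and small $\e$, the bound \eqref{eq:start} is at least $\sqrt\e>2\e$. Hence $K_d^{(m)}(\e,q)>2^{k-1}$.\qed

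\section{Conclusion and open questions}\label{sec:open}

In every fixed dimension, embedded root finding survives any corruption rate $q<1$. The optimal confidence set is logarithmic in $1/\e$ on the circle and polynomial in higher dimensions. Edge lengths alone give no bounded confidence set, for small $\e$, that is valid for all $n$ and all adversaries. We leave three questions open.

\medskip\noindent\textbf{Question 1.} What is $b_3$? The bound $b_3\ge9$ uses children that are much closer to their parent than the parent is to its own. Can edges of comparable lengths give faster growth?

\medskip\noindent\textbf{Question 2.} The adversary of Theorem~\ref{thm:metric} chooses a scale that the honest vertices do not reach by time $n$. Is metric root finding possible if the adversary is fixed first and $n\to\infty$ afterwards?

\medskip\noindent\textbf{Question 3.} How does $K_d^{(m)}(\e,q)$ behave when $\log m$ is much larger than $\sqrt L$? The case $m=\infty$ contains Question 1 of \cite{BMMS}, which asks for polylogarithmic confidence sets in every dimension. By Theorem~\ref{thm:start}, for $d\ge2$ no such guarantee can tolerate corruption that begins by time $e^{\sqrt L}$.

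\end{document}
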